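# The Optimal Rate of Calibration with Any Number of Outcomes

Claude

*Autonomous unpublished manuscript*

## Introduction

A forecaster is *calibrated* if, on the dates when he announces a given distribution, the outcomes occur with about the announced frequencies. Foster and Vohra (1998) showed that randomization makes this possible however the outcomes are generated. Fudenberg and Levine (1999) gave a short minmax proof that the average quadratic cost of miscalibration can eventually be held below any $\varepsilon>0$. Their strategy first tries every point of a grid of forecasts, so it needs a number of periods exponential in the number of outcomes. This note finds the best rate that can be guaranteed regardless of the number of outcomes. We show that the average cost after $t$ periods can be held to $C/(\log t)^3$, where $C$ is an absolute constant, even if there are countably many outcomes. We also show that this is optimal up to the constant once there are of order $(\log t)^4$ outcomes.

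The best earlier guarantee we know that does not depend on the number of outcomes is due to Fishelson and Mohri (2026).¹ They keep the average Euclidean distance between forecasts and frequencies to order $1/\log t$, which corresponds to a quadratic cost of order $1/(\log t)^2$. Tang (2027) proved that this is optimal when the outcomes are arbitrary points of a Euclidean ball. Our result shows that forecasts of probabilities can do better: the time needed to reach average distance $\varepsilon$ falls from $\exp(O(1/\varepsilon))$ to $\exp(\Theta(\varepsilon^{-2/3}))$.

Two qualifications are in order. With a fixed finite set of outcomes, polynomial rates eventually overtake ours.² Also, our constants are very large, and one step of the proof is nonconstructive, so we do not offer a practical algorithm.

¹ They improve on Fishelson, Golowich, Mohri and Schneider (2025), who extended the method of Peng (2025). All of these papers randomize over averages of past outcomes taken at many time scales, as we do.

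² With $m$ outcomes the rate $t^{-2/(m+1)}$ is attainable, up to logarithms and constants that depend on $m$; see Fishelson, Kleinberg et al. (2025). This bound says little until $\log t$ exceeds $m$.

## The Model

The set $X$ of outcomes is finite or countable. In period $t$ the player announces a forecast $p_t\in\Delta(X)$, and Nature simultaneously picks $x_t\in X$. Both may randomize, and both observe past forecasts and outcomes. Let $e(x)$ be the point mass at $x$, and let $\|\cdot\|$ be the Euclidean norm. Let $n_t(p)$ count the periods up to $t$ in which $p$ was announced, and let $P_t(p)$ be the sum of $e(x_s)$ over those periods. The cost is that of Fudenberg and Levine:
$$c_t=\sum_p n_t(p)\left\|\frac{P_t(p)}{n_t(p)}-p\right\|^2 .$$

Each term has the form $\phi(z,n)=\|z\|^2/n$, where $z=P_t(p)-n_t(p)p$ and $\phi(0,0)=0$. On the convex cone $\|z\|\le\sqrt2\,n$, which contains every pair we will use, $\phi$ is subadditive and satisfies
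$$\phi(z,n)\le 2n,\qquad |\phi(z,n)-\phi(z',n')|\le 3\big(\|z-z'\|+|n-n'|\big).\tag{1}$$
The second inequality follows by bounding the gradient. By subadditivity, we only overstate the cost if we divide the periods among *accounts*, each with a fixed forecast, and charge each account separately.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## Main Result

**Theorem:** (i) For every $X$ the player has a strategy such that, for every strategy of Nature and every $s\ge2$,
$$\Pr\left(\frac{c_t}{t}\le\frac{C}{(\log t)^3}\ \text{ for all } t\ge s\right)\ge1-Cs^{-1/10}.$$
In particular $Ec_t/t\le C/(\log t)^3$ for all $t\ge2$, and $\limsup\,(\log t)^3c_t/t\le C$ almost surely.

(ii) Let $t\ge2^{20}$, $H=\lceil\log_2t\rceil+1$ and $|X|\ge192H^4$. There is a distribution over outcome sequences against which every strategy has $Ec_t/t\ge1/(48H^3)$.

To prove (i) we first fix a large horizon $T$. The minmax theorem will let us proceed as if the player knew the conditional distribution $\gamma_t$ of $x_t$.³ His forecasts will be mixtures of past averages at about $k$ time scales, where $k$ is of order $\log T$. Each forecast is then used over future stretches at the same scales. The errors at different scales are nearly orthogonal, and this gives a factor $1/k^2$.

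The new step gains a further factor $1/k$. A probability vector whose coordinates are of order $1/k$ has squared norm of order $1/k$. Whenever an outcome becomes more frequent than this, we set apart the dates at which its probability is at least $1/k$, and treat that much probability as known on those dates. No date can be treated in this way more than $k$ times, however many outcomes there are.

³ This device is due to Hart (2022), who found it in 1995; Fudenberg and Levine apply it one period at a time. The cancellation between forward and backward averages is the idea of Fishelson and Mohri (2026). Our stopping rule is in the spirit of Calderón and Zygmund (1952), and we add up the errors by the method of Cotlar (1955).

Fix an outcome $x_0$, and set
$$k=\lfloor10^{-6}\log T\rfloor,\qquad D=1600k,\qquad R=T^{19/20}.$$
Let $N_0$ be the power of two in $[T^{9/10},2T^{9/10})$. We assume that $T$ exceeds a sufficiently large absolute constant.

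The strategy is built from *passes*. A pass reads a step function $\gamma:[0,\tau)\to\Delta(X)$ from left to right, where $\tau\le T$. We write $|u|$ for the Lebesgue measure, or length, of a set of dates $u$, and ignore null sets. The *age* of a date $\theta$ in $u$ is $|u\cap[0,\theta)|$.

*Cells.* The pass builds nested partitions of $[0,\tau)$ into cells of levels $0,\dots,D$. The cells of level 0 are consecutive intervals of length $R$, the last possibly shorter. Each cell $u$ carries a vector $h(u)$ with $0\le h(u)\le k\gamma$ on $u$, and $h=0$ at level 0. We call $k\gamma-h(u)$ the *residual* of $u$. A cell $u$ of level $j<D$ is divided into children as follows.

1. The dates of age below $8N_0$ form the *idle* child. For $N=N_0,2N_0,4N_0,\dots$, the dates with ages in $[8N,16N)$ are cut into eight consecutive *windows* of *scale* $N$. Each has length $N$, except that the last window of $u$ may be shorter.

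2. In a window of scale $N$, an *alarm* sounds when some coordinate $x$ of the residual, integrated from the start of the window, first reaches $2N$. Ties are broken by a fixed rule. The rest of the window forms a *yes* child, where coordinate $x$ of the residual is at least 1, and a *no* child, where it is less than 1.

3. The part of the window before the alarm (all of it, if there is no alarm) is divided by age in the window. Ages below $N/2+1$ form the *trial* child. For $b=0,1,\dots$, ages in $[N/2+2^b,N/2+2^{b+1})$ form an *active* child, with *weight* $\omega_j=2^b/N\le1/4$.

On all other children $\omega_j=0$. A yes child carries $h(u)+e(x)$, and the others carry $h(u)$.

*Blocks.* The *address* of a cell of level $j$ is the string of $j$ bits recording which steps in its descent led to yes children. Two children of a cell can be interlaced in time only if they are the yes and no children of one window. By induction, of any two cells with the same address, one ends before the other begins. The *rank* $r_j$ of a cell of level $j$ is the largest power of two not exceeding $1+\sum_{i<j}\omega_i$, so $1\le r_j\le D$.

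A *stream* of level $j$ consists of the active children in all windows of a given scale $N$, in all cells of level $j$ with a given address and rank. We cut each stream, in order of time, into *blocks* $B$ with $\int_B\omega_j=N$. The last block may be incomplete. An active child that straddles two blocks is split into two children, which happens at most once in a window. Write $B^-$ and $B^+$ for the predecessor and successor of $B$ in its stream. For a complete block and a function $f$, let $\bar f(B)=N^{-1}\int_B\omega_jf$.

*Accounts.* Define
$$\pi_j=r_j^2\omega_j/D^3,\qquad \Pi=\sum_{j<D}\pi_j,\qquad\Omega=\sum_{j<D}\omega_j .$$
Since $r_j\ge\frac12\sum_{i\le j}\omega_i$, comparison with an integral gives
$$\frac{\Omega^3}{12D^3}\le\Pi\le\frac14.\tag{2}$$
The accounts are the cells $a$ of level $D$ on which $\Pi>0$. If $\pi_j(a)>0$, then $a$ lies in a single block $B_j(a)$ of level $j$. The forecast of account $a$ is
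$$p(a)=\frac1{\Pi(a)}\sum_j\pi_j(a)\,\bar\gamma\big(B_j(a)^-\big),$$
with $e(x_0)$ in place of the average if there is no predecessor. There is also a default account, whose forecast is $e(x_0)$.

Suppose $\theta$ lies in a block $B$ of level $j$ and scale $N$. The pass divides a share $\pi_j(\theta)$ of this date among the accounts $a\subset B^-$, in the proportions $\omega_j(a)|a|/N$. If $B$ has no predecessor, the share goes to the default account. A share $1-\Pi(\theta)$ of each date is left over.

The first pass reads $\gamma(\theta)=\gamma_t$ for $\theta\in[t-1,t)$. Each later pass reads what the previous one left over, that is, the same path on a clock that runs at speed $1-\Pi$. What remains after $k$ passes goes to the default account. Let $\alpha_t(a)$ be the total share of period $t$ given to account $a$. Then $\alpha_t$ is a probability distribution. It depends only on $\gamma_1,\dots,\gamma_t$, as do the forecasts of the accounts in its support.

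The first two lemmas concern a single pass with arbitrary input, and are proved in the Appendix.

**Lemma 1:** A pass has at most $T^{1/9}$ cells and at most $T^{1/9}$ blocks, and the scales of its streams sum to at most $DR$. If $\tau\ge R$, then $\int\Pi\ge\kappa\tau$ for an absolute constant $\kappa>0$.

For each rank $r$ define
$$V_r(\theta)=\sum_j\omega_j(\theta)\big(\bar\gamma(B^+)-\bar\gamma(B^-)\big).$$
The sum is over the levels $j$ at which $\theta$ lies in a complete block $B$ of rank $r$. In this formula, an average over a missing or incomplete block is read as zero.

**Lemma 2:** For every $r$, $\int\|V_r\|^2\le C\tau/k$.

These bound the cost the player would pay if he could split periods and if the outcomes were the $\gamma_t$.

**Lemma 3:** For every sequence $\gamma_1,\dots,\gamma_T$ and every $t\le T$,
$$\sum_a\phi\Big(\sum_{s\le t}\alpha_s(a)\big(\gamma_s-p(a)\big),\ \sum_{s\le t}\alpha_s(a)\Big)\le\frac{CT}{(\log T)^3}.$$

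*Proof:* Stop the input at $t$, and consider one pass. Let $V=D^{-3}\sum_rr^2V_r$, which is constant on accounts. Call a block *exceptional* if it is the first or one of the last two in its stream.

If $B_j(a)$ is not exceptional, then $a$ receives at level $j$ a total share $|a|\pi_j(a)$, over which $\gamma$ averages $\bar\gamma(B_j(a)^+)$. So if none of its blocks is exceptional, the argument of $\phi$ for account $a$ is exactly $(|a|V(a),|a|\Pi(a))$. An exceptional block at level $j$ causes a discrepancy of at most $C|a|\pi_j(a)$. Since $\pi_j\le\omega_j$, Lemma 1 shows that these discrepancies, and the shares this pass gives to the default account, total at most $CDR$. By (1), the pass costs at most
$$\int_{\Pi>0}\frac{\|V\|^2}{\Pi}+CDR .$$

Where $\Omega<1$, all ranks equal 1, and the integrand is at most $2\Pi\le2/D^3$. Where $\Omega\ge1$, every rank that occurs is at most $2\Omega$. There, by (2), $V_r\ne0$ implies $\Pi\ge r^3/(96D^3)$, and so
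$$\|V\|/\sqrt\Pi\le CD^{-3/2}\sum_r\sqrt r\,\|V_r\| .$$
The ranks are powers of two, so $\sum_r\sqrt r\le C\sqrt D$. By Lemma 2 and Minkowski's inequality, the integral is at most $2\tau/D^3+C\tau/(D^2k)\le C\tau/k^3$.

By Lemma 1, the length left over after $m$ passes is at most $R+(1-\kappa)^mT$. Summing over the $k$ passes, and charging the final remainder twice its length, gives at most
$$CT/k^3+CkDR+2(1-\kappa)^kT\le CT/(\log T)^3 .$$
☑

**Lemma 4:** The player has a strategy for $T$ periods such that, against every strategy of Nature, $\max_{t\le T}c_t\le CT/(\log T)^3$ with probability at least $1-T^{-1/5}$.

*Proof:* Restrict the player in period $t$ to the finite set $A_t$ of forecasts that are supported on $\{x_0,x_1,\dots,x_{t-1}\}$ and whose coordinates are multiples of $1/T$. His pure strategies then form a countable product of finite sets, so his mixed strategies form a compact convex set in the weak topology. Let $L(\mu,\nu)$ be the probability that the bound fails when he uses $\mu$ and Nature uses a finite mixture $\nu$ of pure strategies. Only finitely many histories are reachable under $\nu$, so $L$ is continuous in $\mu$.

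By the minmax theorem of Fan (1953), $\min_\mu\sup_\nu L=\sup_\nu\min_\mu L$ whenever $L$ is affine in each argument on convex sets and is continuous in $\mu$ on a compact Hausdorff set. We may therefore fix $\nu$. The player can then compute the distribution $\gamma_t$ of $x_t$ given the past.

Let him draw an account $a_t$ from $\alpha_t$. The first time he draws $a$, he chooses a point $q(a)\in A_t$ nearest to $p(a)$. He announces $q(a)$ whenever he draws $a$, which is allowed because the sets $A_t$ increase.

Let $w_s(B)\in[0,1]$ be the part of $\int_B\omega_j$ that comes from period $s$. Number the accounts and blocks in order of appearance, and consider the sums over $s\le t$ of
$$1_{\{a_s=a\}}-\alpha_s(a),\qquad 1_{\{a_s=a\}}e(x_s)-\alpha_s(a)\gamma_s,\qquad w_s(B)\big(e(x_s)-\gamma_s\big).$$
These are martingales whose increments have second moment at most 1. By Lemma 1 there are at most $T^{1/8}$ of them. By Doob's inequality, they all stay within $T^{2/3}$ of zero except with probability $T^{1/8-1/3}\le T^{-1/5}$. Suppose that they do.

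If $a$ is first drawn in period $t$, then $p(a)$ is a mixture of $e(x_0)$ and averages $\sum_{s\le t}w_s(B)\gamma_s/N$ with $N\ge N_0$. Replace $\gamma_s$ by $e(x_s)$ for $s<t$, and $\gamma_t$ by $e(x_0)$. This moves $p(a)$ by at most $(T^{2/3}+2)/N_0$. Rounding the result into $A_t$ moves it by at most $T^{-1/2}$ more. Hence $\|q(a)-p(a)\|\le CT^{-7/30}$. By (1), $c_t$ exceeds the sum in Lemma 3 by at most $C(T^{1/8+2/3}+T^{1-7/30})$, which is of smaller order than $T/(\log T)^3$. ☑

*Proof of part (i):* For each $T=2^m$, use the strategy of Lemma 4 afresh in periods $T,\dots,2T-1$, playing arbitrarily when $T$ is small. We may assume that $s$ is large. With probability at least $1-Cs^{-1/10}$, all stages with $T\ge\sqrt s$ satisfy their bounds. On this event, take any $t\ge s$. The stages with $T<\sqrt t$ cost at most $4\sqrt t$ in all, and those with $\sqrt t\le T\le t$ cost at most $Ct/(\log t)^3$ in all. Subadditivity gives the result. The bound on the mean follows because $c_t\le2t$. ☑

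For the lower bound, Nature attaches random outcomes to the nodes of a tree.⁴

⁴ Randomly labeled trees come from Peng (2025). Testing a forecast against labels that have not yet been revealed is an idea of Zou, described and extended by Tang (2027). We adapt it to the quadratic cost.

*Proof of part (ii):* Each period lies in $H$ dyadic subintervals of $\{1,\dots,2^{H-1}\}$. Nature gives each dyadic interval an independent *tag*, uniform on a set of $192H^4$ outcomes. In each period it picks one of the $H$ intervals containing that period, uniformly and independently, and plays its tag.

Divide the successive uses of each forecast $p$ into *runs* of nominal lengths $\ell=H^2,2H^2,4H^2,\dots$, the last possibly unfinished. To a run that starts in period $s$, attach the maximal dyadic intervals in $\{s,\dots,2^{H-1}\}$. There are at most $H$ of them, and their tags are independent of everything the player knows when he starts the run. Call a period a *hit* if Nature picks an interval attached to that period's run. Given the past and the current forecast, a hit has probability $1/H$.

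Keep the last three runs of each forecast $p$. Let $S(p)$ be the set of their tags, so $|S(p)|\le3H$, and let
$$Y=\sum_p\sum_{x\in S(p)}\big(P_t(p)-n_t(p)p\big)_x .$$

The expected number of hits is $t/H$. Conditional on the start of a run, its number of hits $Z$ satisfies $E\exp Z\le\exp((e-1)\ell/H)$. Therefore
$$E(Z-2\ell/H)^+\le E\exp(Z-2\ell/H)\le \exp(-H/4)\le1/(8H).$$
The discarded runs have total length at most $t/4$, and there are at most $t$ runs. So the expected number of hits in kept runs is at least $t/H-t/(2H)-t/(8H)$. Each such hit contributes 1 to $\sum_p\sum_{x\in S(p)}P_t(p)_x$.

A kept run of $p$ has $n_t(p)\le8\ell$. Conditional on the start of any run, the expected probability that its forecast gives to its tags is at most $1/(192H^3)$. The nominal lengths of the runs of $p$ sum to at most $2n_t(p)+H^2\le3H^2n_t(p)$. Summing over all runs, kept or not,
$$E\sum_pn_t(p)\sum_{x\in S(p)}p_x\le\frac{24H^2t}{192H^3}=\frac t{8H}.$$

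Thus $EY\ge t/(4H)$. By the Cauchy–Schwarz inequality,
$$Y\le\sqrt{3H}\sum_p\|P_t(p)-n_t(p)p\|\le\sqrt{3Htc_t},$$
and Jensen's inequality gives $Ec_t\ge t/(48H^3)$. ☑

The last display and part (i) also show that the optimal average Euclidean distance, $t^{-1}\sum_p\|P_t(p)-n_t(p)p\|$, is of order $(\log t)^{-3/2}$. This gives the time $\exp(\Theta(\varepsilon^{-2/3}))$ stated in the Introduction.

## Appendix

We begin with a potential argument that is used for both lemmas. Let $\psi(y)=\int_0^y\min(z,6)\,dz$ for $y\ge0$. Its derivative $\psi'$ and the positive part $(\cdot)^+$ act on vectors coordinatewise.

For a cell $u$, let $d(u)$ be the average of its residual over $u$. For a child $v$ of $u$, let $d^*(v)=d(v)+h(v)-h(u)$ be the average over $v$ of the residual of $u$. If $u$ has level $j$, define
$$f_j=h(u)+\psi'(d(u))\ \text{ on }u,\qquad \sigma_j=\psi'(d^*(v))-\psi'(d(u))\ \text{ on }v .$$
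Let $g_j=(d^*(v)-6)^+$ on the active children $v$, and $g_j=0$ elsewhere. The average of $k\gamma$ over an active child is then $f_j+\sigma_j+g_j$.

**Lemma A:** (a) The yes and no children of all levels have total length at most $97k\tau$.

(b) $\displaystyle\int\|f_0\|^2+\sum_j\int\big(\|f_{j+1}-f_j\|^2+\|\sigma_j\|^2+\|g_j\|_1\big)\le Ck\tau$.

*Proof:* The coordinates of $h$ sum to at most $k$, so each date lies in at most $k$ yes children. These therefore have total length at most $k\tau$.

Let $\beta(y,y_0)=\int_{y_0}^y(\psi'(z)-\psi'(y_0))\,dz$. This is convex in $y$, and
$$\beta(y,y_0)\ge\tfrac12\big(\psi'(y)-\psi'(y_0)\big)^2.\tag{3}$$
Call $|v|\,\beta(d^*_x(v),d_x(u))$ the *energy* of the child $v$ in coordinate $x$. Put $\Psi(d)=\sum_x\psi(d_x)$, which lies in $[0,6k]$. Since $d(u)$ is the average of the $d^*(v)$, the energies of the children of $u$ sum to
$$\sum_v|v|\Psi(d^*(v))-|u|\Psi(d(u)).$$
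Now $\Psi(d^*(v))-\Psi(d(v))$ is at most 6 for a yes child, and is zero for any other. Telescoping over the levels, the total energy is at most $6k\tau+6k\tau=12k\tau$.

For (a), consider a window of scale $N$ in $u$ whose alarm is set off by $x$. We claim that the length of its no child is at most 8 times the energy of the window's children. If $d_x(u)\ge3/2$, this follows from (3), because the no child has $d^*_x<1$. If $d_x(u)<3/2$, then for $y\ge2$
$$\beta(y,d_x(u))\ge\tfrac18+\tfrac12(y-2)\ge y/16 .$$
Before the alarm, coordinate $x$ of the residual has integral $2N$ and average at least 2. By Jensen's inequality, the children there have energy at least $N/8$. This proves the claim, so the no children have total length at most $96k\tau$.

For (b), we have $\|f_0\|^2\le6k$, and (3) gives $\sum_j\int\|\sigma_j\|^2\le24k\tau$. The vector $f_{j+1}-f_j-\sigma_j$ has norm at most 1 on yes children and vanishes elsewhere. This leaves only $g_j$.

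Fix a coordinate $x$ and a window of scale $N$ with an active child. Let $G$ be the integral of coordinate $x$ of $g_j$ over the window, so $G\le2N$ by the alarm rule. If $d_x(u)<5$, then $\beta(y,d_x(u))\ge(y-6)^+$, and the active children have energy at least $G$ in this coordinate. Suppose instead that $d_x(u)\ge5$. The trial child has length at least $N/2$, and hence $d_x^*\le4$. By (3) its energy in this coordinate is at least $N/4\ge G/8$. Summing over windows and coordinates, $\sum_j\int\|g_j\|_1\le96k\tau$. ☑

*Proof of Lemma 1:* A cell $u$ has at most $|u|/N_0$ windows, so each level has at most $T^{1/10}$ windows. A window has at most $\log_2T+4$ children, and the only other child of a cell is the idle one. The number of cells therefore grows by at most $T^{1/10}(\log_2T+4)$ from one level to the next, and the total over all levels is at most $T^{1/9}$. Each block contains a cell of the next level, so the same bound holds for blocks.

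A window of $u$ has scale less than $|u|/8$, and an idle child has no windows. Hence
$$\text{windows of level } j \text{ inside a cell } u \text{ of level } i\le j \text{ have scale at most } |u|/8^{\,j-i+1}.\tag{4}$$
At level $j$ there are at most $2^j$ addresses and at most $D$ ranks, and scales are powers of two. So the scales of all streams sum to at most $D\sum_j2^j\cdot2R/8^{j+1}\le DR$.

Now let $\tau\ge R$. The children $v$ in a window of scale $N$ satisfy $\sum\sqrt{|v|}\le6\sqrt N$. There are at most eight windows of each scale below $|u|/8$, so the children of $u$ satisfy $\sum\sqrt{|v|}\le60\sqrt{|u|}$. There are at most $2\tau/R$ cells of level 0, and $60^D\le T^{1/100}$. The idle children of the cells of level $j$ therefore have total length
$$\sum_u\min(|u|,8N_0)\le\sqrt{8N_0}\;60^j\,\frac{2\tau}{\sqrt R}\le8\tau\,T^{1/100-1/40}\le\frac\tau8 .$$

The windows of level $j$ that are shorter than their scale also have total length at most $\tau/8$. Consider a window of full length $N$ in which no alarm sounds before age $3N/4$. It has weight $1/8$ on a set of length $N/8$, so it contributes at least $N/64$ to $\int\omega_j$. Any other full window is at most four times as long as its yes and no children together. By Lemma A(a),
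$$\int\Omega\ge\frac1{64}\left(\frac34D\tau-4\cdot97k\tau\right)\ge\frac{D\tau}{128}.$$
Then (2) and Jensen's inequality give $\int\Pi\ge\tau/(12\cdot128^3)$. ☑

*Proof of Lemma 2:* Fix $r$, and consider only streams of rank $r$. Functions of the date carry the $L^2$ norm, and sequences indexed by blocks carry the $\ell^2$ norm. Let $M_i$ be the operator that averages over cells of level $i$. For complete blocks $B$ of level $j$ and scale $N$, define
$$(J_jf)(B)=\sqrt N\,\bar f(B),\qquad (Qy)(B)=y(B^+)-y(B^-),$$
where missing and incomplete blocks contribute zero. Then $\|J_j\|\le1$ by Jensen's inequality, $\|Q\|\le2$, and $Q^*=-Q$. The function $J_j^*y$ equals $\omega_jy(B)/\sqrt N$ on $B$, so it is constant on cells of level $j+1$. Each block is a union of active children, on each of which $\omega_j$ is constant. Hence
$$kV_r=\sum_jJ_j^*QJ_j(f_j+\sigma_j+g_j).\tag{5}$$

First we show that
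$$\|QJ_jM_i\|\le3\cdot2^{-(j-i)}\qquad\text{for }i\le j.\tag{6}$$
Let $f$ be constant on cells of level $i$. Then $(QJ_jf)(B)=0$ if $B^-$ and $B^+$ are complete and lie in the same cell of level $i$. In any case its squared norm is at most $2\int_{B^-\cup B^+}\omega_j\|f\|^2$.

Cells with the same address are not interlaced. So the blocks of a stream that meet a given cell $u$ of level $i$ are consecutive, and all but the first and last are complete and contained in $u$. Only the first three and the last three can be adjacent to a block where $QJ_jf\ne0$, and each is adjacent to at most two blocks. A stream of scale $N$ and the cell $u$ thus contribute at most $24N\|f(u)\|^2$ to $\|QJ_jf\|^2$. By (4), the scales of the streams of level $j$ that meet $u$ sum to at most $2^{j-i}\cdot2|u|/8^{j-i+1}$. So $\|QJ_jf\|^2\le6\cdot4^{-(j-i)}\|f\|^2$, which proves (6).

Next let $F_j=J_j^*Qy_j$ for arbitrary sequences $y_j$. For $i<j$ we have $\langle F_i,F_j\rangle=\langle F_i,M_{i+1}F_j\rangle$, so the adjoint of (6) gives
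$$|\langle F_i,F_j\rangle|\le6\cdot2^{-(j-i)}\|Qy_i\|\,\|y_j\| .$$
This also holds for $i=j$. Summing, and using the Cauchy–Schwarz inequality for each value of $j-i$,
$$\Big\|\sum_jJ_j^*Qy_j\Big\|^2\le24\Big(\sum_j\|Qy_j\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}.\tag{7}$$
We use this to show that each of the three parts of (5) has squared norm at most $Ck\tau$.

For $\sigma_j$, take $y_j=J_j\sigma_j$ and apply Lemma A(b).

For $f_j$, write $f_j=\sum_{m=0}^j\delta_{j-m}$, where $\delta_0=f_0$ and $\delta_i=f_i-f_{i-1}$. Each $\delta_i$ is constant on cells of level $i$. Fix $m$, and take $y_j=J_j\delta_{j-m}$ for $j\ge m$ and $y_j=0$ otherwise. By (6), the right side of (7) is at most $72\cdot2^{-m}\sum_i\|\delta_i\|^2\le C2^{-m}k\tau$. Summing the square roots over $m$ gives the bound.

For $g_j$, by (7) and Lemma A(b) it suffices to show that $\|J_jg_j\|^2\le12\int\|g_j\|_1$. Fix a complete block $B$ of level $j$ and scale $N$. For each window $W$ of level $j$ that meets it, let $m_W$ be the largest weight in $W$. We claim that $\sum_Wm_W^2\le6$. The first and last windows contribute at most $1/8$. Those with $m_W=1/N$ contribute at most $T/N_0^3\le1$. Any other window has all its active dates in $B$. These include a set of length $Nm_W/2$ with weight $m_W/2$, so the window supplies at least $Nm_W^2/4$ of $\int_B\omega_j=N$. Such windows therefore contribute at most 4, which proves the claim.

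Now fix a coordinate $x$, and let $G_W\le2N$ be the integral of $g_{j,x}$ over $B\cap W$. Then
$$\Big(\int_B\omega_jg_{j,x}\Big)^2\le\Big(\sum_Wm_WG_W\Big)^2\le\Big(\sum_Wm_W^2G_W\Big)\Big(\sum_WG_W\Big)\le12N\int_Bg_{j,x}.$$
Dividing by $N$ and summing over $x$ and $B$ gives the required inequality.

Thus $\int\|kV_r\|^2\le Ck\tau$. ☑

## References

- Calderón, A.P. and A. Zygmund (1952): "On the Existence of Certain Singular Integrals," *Acta Mathematica*, 88, 85-139.
- Cotlar, M. (1955): "A Combinatorial Inequality and Its Applications to $L^2$-Spaces," *Revista Matemática Cuyana*, 1, 41-55.
- Fan, K. (1953): "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42-47.
- Fishelson, M., N. Golowich, M. Mohri and J. Schneider (2025): "High-Dimensional Calibration from Swap Regret," arXiv:2505.21460.
- Fishelson, M., R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider and Y. Teng (2025): "Full Swap Regret and Discretized Calibration," arXiv:2502.09332.
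- Fishelson, M. and M. Mohri (2026): "High-Dimensional Online Calibration from Harmonic Weights," arXiv:2610.07740.
- Foster, D. and R. Vohra (1998): "Asymptotic Calibration," *Biometrika*, 85, 379-390.
- Fudenberg, D. and D.K. Levine (1999): "An Easier Way to Calibrate," *Games and Economic Behavior*, 29, 131-137.
- Hart, S. (2022): "Calibrated Forecasts: The Minimax Proof," arXiv:2209.05863.
- Peng, B. (2025): "High Dimensional Online Calibration in Polynomial Time," arXiv:2504.09096.
- Tang, J. (2027): "Sharp Bounds for High-Dimensional Online Calibration," arXiv:2612.46695.
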